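\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{\mathbb{V}}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\begin{document}

\title{Dimension-free proxy variance bounds\\ for zonoids with reflection symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small
\begin{center}{\bf Abstract}\end{center}
\begin{quote}
A sum of independent vectors, each uniform on a segment, is strictly sub-Gaussian in every direction. We study instead the uniform distribution on a Minkowski sum of segments, and on limits of such sums, which are called zonoids. If a zonoid is invariant under a finite reflection group, we prove that the optimal proxy variance is at most $40$ times the variance in every direction spanned by the normals to the mirrors. In particular, every unconditional zonoid is a $\psi_2$-body with a universal constant. For sums of ellipsoids with a common mirror, the marginal normal to that mirror is strictly sub-Gaussian. The zonoid assumption cannot be dropped: no universal bound holds for unconditional convex bodies, even arbitrarily close to a Euclidean ball. The proofs compare moments with volumes of zonoids of higher dimension, and use Gale duality to turn all these volumes into the coefficients of a single volume polynomial.
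\end{quote}
}

\section{Introduction}\label{sec:intro}

The \emph{optimal proxy variance} $\sigma_\opt^2(T)$ of a bounded centered random variable $T$ is the least $\sigma^2$ such that
\[
\E[\edr^{\lambda T}]\le \edr^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\R.
\]
It is at least the variance $\Var[T]$, and $T$ is \emph{strictly sub-Gaussian} when the two agree. The ratio $\sigma_\opt^2(T)/\Var[T]$ measures how well the variance predicts the tails. It has been studied for many families on the line \citep{marchal2017,arbel2020,atouani2025}, and conditions for it to equal one have been given in terms of the zeros of the characteristic function \citep{newman1975,bobkov2024}.

Two results of \citet{arbel2020} are our starting point. The first is that symmetry alone does not imply strict sub-Gaussianity. The second is that sums of independent uniform variables are strictly sub-Gaussian. Hence, if $v_1,\dots,v_m\in\R^n$ and the $U_j$ are independent and uniform on $[-1,1]$, every marginal of $\sum_jU_jv_j$ is strictly sub-Gaussian. The support of this vector is the \emph{zonotope}
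\[
Z=[-v_1,v_1]+\dots+[-v_m,v_m].
\]
What happens if the sum of the uniform distributions is replaced by the uniform distribution on the sum? No independence is left, and the class of sets is large. Hausdorff limits of zonotopes are called \emph{zonoids}. They include ellipsoids, the $\ell_q$ balls for $q\ge2$, and all projection bodies and centroid bodies \citep{bolker1969,schneider2014}.

Throughout, zonoids are centered at the origin, $X$ is uniform on a body $Z\subset\R^n$ with nonempty interior, and $X_\theta=\ip{X}{\theta}$. We consider two questions about zonoids: (a) is the ratio $\sigma_\opt^2(X_\theta)/\Var[X_\theta]$ bounded independently of $Z$, $\theta$ and $n$, and (b) when is it equal to one?

In convex geometry, bodies for which this ratio is uniformly bounded in all directions are called \emph{$\psi_2$-bodies}. Convexity only gives sub-exponential tails, and the general theory provides \emph{some} good directions. \citet{paouris2003} found one for every zonoid. \citet{bobkov2003} found one for every \emph{unconditional} body, that is, every body symmetric in each coordinate hyperplane. \citet{letwin2026} recently obtained $9n/10$ orthonormal good directions for every convex body, and \citet{giannopoulos2026} obtained a whole orthonormal basis in the unconditional isotropic case. Bounds in \emph{all} directions fail for general convex bodies. They are known for particular families, such as the $\ell_q$ balls with $q\ge2$ \citep{barthe2005}.

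Our main result answers question (a) in the presence of reflection symmetries. A \emph{mirror} of a group is a hyperplane whose orthogonal reflection belongs to the group.

\begin{theorem}\label{thm:main}
Let $Z\subset\R^n$ be a zonoid with nonempty interior, invariant under a finite group $W$ generated by orthogonal reflections. Let $H$ be the linear span of the normals to the mirrors of $W$. Then
\[
\Var[X_\theta]\le\sigma_\opt^2(X_\theta)\le 40\Var[X_\theta]\qquad\text{for all }\theta\in H.
\]
If $Z$ is an unconditional zonoid, this holds for all $\theta\in\R^n$, with $20$ in place of $40$.
\end{theorem}

The subspace $H$ is all of $\R^n$ exactly when $W$ fixes no nonzero vector. The theorem cannot be deduced from a comparison of $Z$ with a simpler body up to constant factors, because the conclusion fails for some unconditional bodies that are almost Euclidean balls (Proposition~\ref{prop:counter}).

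For question (b), we obtain an exact result when the summands are ellipsoids. Here ellipsoids are centered and may be flat, so that segments are allowed. The letter $G$ denotes a standard Gaussian variable.

\begin{theorem}\label{thm:strict}
Let $\theta\neq0$. Let $Z$ be a finite Minkowski sum of ellipsoids, each symmetric in the hyperplane $\theta^\perp$, or a Hausdorff limit of such sums, and assume that $Z$ has nonempty interior. Then the sequence
\[
\E[|X_\theta|^k]\big/\E[|G|^k],\qquad k=0,1,2,\dots,
\]
is log-concave, and $X_\theta$ is strictly sub-Gaussian.
\end{theorem}

We do not settle question (a) for zonoids without reflection symmetries. For those we only prove a bound in terms of the defect of symmetry (Proposition~\ref{prop:robust}). We also do not know whether the constants in Theorem~\ref{thm:main} can be replaced by one.

The idea of the proofs is as follows. If a body has a mirror, the $k$-th absolute moment in the normal direction is, up to normalization, the volume of a body of revolution in $\R^{n+k}$. For a zonoid, this body is comparable to a zonoid obtained by adding $k$ random coordinates to each generator. These lifted zonoids live in different dimensions, but Gale duality identifies their volumes with mixed volumes in one space. The Brunn--Minkowski and Alexandrov--Fenchel inequalities in that space give Gaussian growth of the moments.

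The ingredients are classical. We use the random determinant formula of \citet{vitale1991} and the duality for zonotopes of \citet{mcmullen1971,mcmullen1984}. Mixed volumes of zonotopes were used to prove log-concavity by \citet{stanley1981}, and our exponential bound is of the same type as the bound on the Wills functional in \citet{mcmullen1991}. Log-concavity of the even moments divided by the Gaussian ones is the ultra sub-Gaussian property of \citet{nayar2012}.

Section~\ref{sec:lifts} proves the volume inequalities, which need no symmetry. Section~\ref{sec:symmetry} derives the two theorems and discusses their assumptions. Section~\ref{sec:applications} gives applications, and Appendix~\ref{sec:appendix} contains the proofs of two lemmas.

\section{Inequalities for the volumes of lifted zonoids}\label{sec:lifts}

We write $h_K(u)=\max_{x\in K}\ip{x}{u}$ for the support function of a compact convex set $K$. A set $L\subset\R^r$ is a zonoid if and only if $h_L(u)=\int|\ip{z}{u}|\,d\nu(z)$ for some finite measure $\nu$ with a finite first moment. In that case \citep{vitale1991,schneider2014},
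\begin{equation}\label{eq:vitale}
\vol_r(L)=\frac{2^r}{r!}\int|\det(z_1,\dots,z_r)|\,d\nu(z_1)\cdots d\nu(z_r).
\end{equation}
For an integrable random vector $V$, let $Z(V)$ be the zonoid with support function $u\mapsto\E|\ip{V}{u}|$. Every zonoid has this form.

Let $\N=\{0,1,\dots\}$. For $k\in\N^s$ and $t\in\R_+^s$, put $|k|=\sum_i k_i$, $k!=\prod_i k_i!$ and $t^k=\prod_i t_i^{k_i}$. The standard basis vectors are denoted by $e_i$. We begin with the finite form of the duality.

\begin{lemma}[Gale duality for added rows]\label{lem:gale}
Let $A$ be an $n\times m$ matrix of rank $n$, with $r=m-n\ge1$, and let $a_1,\dots,a_s$ be integrable random vectors in $\R^m$. For $k\in\N^s$ with $|k|\le r$, append to $A$, as new rows, $k_i$ copies of $a_i$ for each $i$, all the copies being independent. Let $D(k)$ be the expected sum of the absolute values of the maximal minors of the resulting $(n+|k|)\times m$ matrix. Then there are $\gamma>0$ and zonoids $K,M_1,\dots,M_s\subset\R^r$ such that
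\begin{equation}\label{eq:gale}
\sum_{|k|\le r}D(k)\frac{t^k}{k!}=\gamma\vol_r(K+t_1M_1+\dots+t_sM_s)\qquad\text{for all }t\in\R_+^s.
\end{equation}
\end{lemma}

\begin{proof}
This is proved in Appendix~\ref{sec:proof-gale}.
\end{proof}

Now let $(V,Y_1,\dots,Y_s)$ be an integrable random vector in $\R^n\times\R^s$ such that $Z(V)$ has nonempty interior. Let $(\xi_{i,l})$ be independent and identically distributed integrable variables, independent of this vector. For $k\in\N^s$, define the \emph{lift} of $V$ and its relative volume by
\begin{equation}\label{eq:lift}
V^{k}=\Big(V,\ (\xi_{i,l}Y_i)_{1\le i\le s,\ 1\le l\le k_i}\Big)\in\R^{n+|k|},
\qquad
c(k)=\frac{\vol_{n+|k|}(Z(V^k))}{\vol_n(Z(V))}.
\end{equation}

\begin{proposition}[Volumes of the lifts]\label{prop:lifts}
For all $t\in\R_+^s$,
\begin{equation}\label{eq:exp}
\sum_{k\in\N^s}c(k)\frac{t^k}{k!}\le\exp\Big(\sum_{i=1}^s t_i\,c(e_i)\Big).
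\end{equation}
Moreover, if $s=1$, then $c(k)^2\ge c(k-1)\,c(k+1)$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Take independent copies $(V^{(j)},Y^{(j)})$, $j\ge1$, of $(V,Y_1,\dots,Y_s)$, and condition on them. Let $A$ be the matrix with columns $V^{(1)},\dots,V^{(m)}$. Let $a_i=(\xi^{(j)}Y_i^{(j)})_{j\le m}$, where the $\xi^{(j)}$ are new independent copies of $\xi_{1,1}$. Write $D_m(k)$ for the corresponding expected sums of minors.

Fix $k$ and put $N=n+|k|$. Without the conditioning, the columns of the enlarged matrix are independent copies of $V^k$. Therefore $D_m(k)/\binom mN$ is a $U$-statistic of order $N$ in the variables $(V^{(j)},Y^{(j)})$. Its mean is the expected absolute determinant of $N$ independent copies of $V^k$, which is finite by Hadamard's inequality. The strong law for $U$-statistics with an integrable kernel \citep[Section~5.4]{serfling1980} and~\eqref{eq:vitale} show that, almost surely,
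\begin{equation}\label{eq:limit}
\lim_{m\to\infty}(2/m)^{n+|k|}D_m(k)=\vol_{n+|k|}(Z(V^k))\qquad\text{for all }k\in\N^s.
\end{equation}
Fix a realization for which this holds. For large $m$ we have $D_m(0)>0$, so $A$ has rank $n$ and Lemma~\ref{lem:gale} applies.

By the Brunn--Minkowski inequality, the logarithm of the polynomial~\eqref{eq:gale} is concave on $\R_+^s$. It thus lies below its tangent plane at the origin:
\[
\sum_{|k|\le m-n}\frac{D_m(k)}{D_m(0)}\,\frac{t^k}{k!}\le\exp\Big(\sum_{i=1}^st_i\frac{D_m(e_i)}{D_m(0)}\Big).
\]
Replace $t$ by $2t/m$ and let $m\to\infty$. Then~\eqref{eq:limit} and Fatou's lemma give~\eqref{eq:exp}.

If $s=1$, then~\eqref{eq:gale} says that $D_m(k)=\gamma\,\frac{r!}{(r-k)!}\,\mathsf V_k$, where $\mathsf V_k$ is the mixed volume of $r-k$ copies of $K$ and $k$ copies of $M_1$. The Alexandrov--Fenchel inequality \citep[Section~7.3]{schneider2014} gives $\mathsf V_k^2\ge\mathsf V_{k-1}\mathsf V_{k+1}$ for $1\le k\le r-1$. The sequence $r!/(r-k)!$ is also log-concave. Hence $D_m(k)^2\ge D_m(k-1)D_m(k+1)$, and we conclude by~\eqref{eq:limit}.
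\end{proof}

\section{On sub-Gaussianity and mirror symmetry}\label{sec:symmetry}

\subsection{Moments as volumes}

We write points of $\R^n$ as $(x_1,\dots,x_s,x')$, with $x'\in\R^{n-s}$, and put $X_i=X_{e_i}$. If a convex body $Z$ is invariant under the change of sign of each of the first $s$ coordinates, then $h_Z$ is even and convex in each of $u_1,\dots,u_s$. It is therefore nondecreasing in each of $|u_1|,\dots,|u_s|$.

\begin{lemma}[Substitution of norms]\label{lem:subst}
Let $Z$ be such a body. For $i\le s$, let $B_i$ be the unit ball of a norm $\|\cdot\|_i$ on $\R^{k_i+1}$. Then
\[
Z[B_1,\dots,B_s]=\big\{(x_1,\dots,x_s,x'):\ x_i\in\R^{k_i+1},\ (\|x_1\|_1,\dots,\|x_s\|_s,x')\in Z\big\}
\]
is a convex body with support function $h_Z(h_{B_1}(u_1),\dots,h_{B_s}(u_s),u')$, and
\begin{equation}\label{eq:subst}
\frac{\vol_{n+|k|}(Z[B_1,\dots,B_s])}{\vol_n(Z)}
=\E\Big[\prod_{i=1}^s|X_i|^{k_i}\Big]\ \prod_{i=1}^s\frac{(k_i+1)\vol_{k_i+1}(B_i)}{2}.
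\end{equation}
\end{lemma}

\begin{proof}
This is proved in Appendix~\ref{sec:proof-subst}.
\end{proof}

The Gaussian moments enter through the volume of the Euclidean unit ball $B_2^{k+1}$. Integrating $\edr^{-|x|^2/2}$ over $\R^{k+1}$ in polar coordinates gives
\begin{equation}\label{eq:ball}
\frac{(k+1)\vol_{k+1}(B_2^{k+1})}{2}=\frac{(2\pi)^{k/2}}{\E[|G|^k]}.
\end{equation}

\subsection{Sums of ellipsoids}

\begin{proof}[Proof of Theorem~\ref{thm:strict}]
We may take $\theta=e_1$. Moments of the uniform distribution are continuous under Hausdorff convergence to a body with nonempty interior, so it is enough to treat a finite sum. By the symmetry of the summands,
\[
h_Z(u_1,u')=\sum_{j=1}^{p}\big(\alpha_j^2u_1^2+|Q_ju'|^2\big)^{1/2}
\]
for some $\alpha_j\ge0$ and some symmetric matrices $Q_j$. Let $J$ be uniform on $\{1,\dots,p\}$ and let $G'$ be standard Gaussian in $\R^{n-1}$, with $J,G,G'$ independent. Set
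\[
Y_1=p\sqrt{\pi/2}\;\alpha_J,\qquad Y'=p\sqrt{\pi/2}\;Q_JG',\qquad V=(GY_1,Y').
\]
Then $Z=Z(V)$.

Form the lifts~\eqref{eq:lift} with $s=1$ and standard Gaussian $\xi_{1,l}$, and group the $k$ new coordinates with the first one. For $u_1\in\R^{k+1}$, rotation invariance of the Gaussian law gives
\[
h_{Z(V^k)}(u_1,u')=\E\big|\,|u_1|\,GY_1+\ip{Y'}{u'}\big|=h_Z(|u_1|,u').
\]
Thus $Z(V^k)=Z[B_2^{k+1}]$. By~\eqref{eq:subst} and~\eqref{eq:ball},
\[
c(k)=(2\pi)^{k/2}\,\E[|X_1|^k]\big/\E[|G|^k],
\]
and the log-concavity follows from Proposition~\ref{prop:lifts}.

The sequence $c(k)$ is positive and $c(0)=1$, so $c(k)^{1/k}$ is nonincreasing. In particular $c(2a)\le c(2)^a$ for all $a\in\N$, which reads $\E[X_1^{2a}]\le\E[G^{2a}]\Var[X_1]^a$. The odd moments vanish. Summing the exponential series, as in \citet[Proposition~3.3]{arbel2020}, gives strict sub-Gaussianity.
\end{proof}

\subsection{Zonoids with orthogonal mirrors}

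For a general zonoid, a mirror only provides a random sign in place of the Gaussian factor $G$. The lifts are then no longer bodies of revolution, but they are close enough to them. The comparison costs a bounded factor for each \emph{added} coordinate and nothing for the other coordinates, so the dimension plays no role.

\begin{proposition}[Gaussian bound for mixed moments]\label{prop:mixed}
Let $Z$ be a zonoid with nonempty interior, invariant under the change of sign of each of the first $s$ coordinates. Put $\sigma_i^2=\Var[X_i]$. Then, for all $a\in\N^s$,
\begin{equation}\label{eq:mixed}
\E\Big[\prod_{i=1}^sX_i^{2a_i}\Big]\le\prod_{i=1}^s(20\,\sigma_i^2)^{a_i}\,\E[G^{2a_i}].
\end{equation}
Consequently $\sigma_\opt^2(X_\theta)\le20\Var[X_\theta]$ for all $\theta$ in the span of $e_1,\dots,e_s$.
\end{proposition}

\begin{proof}
Write $Z=Z(Y)$ with $Y=(Y_1,\dots,Y_s,Y')$. Let $\xi_{i,l}$, for $i\le s$ and $l\ge0$, be independent uniform signs, independent of $Y$. By the symmetries of $Z$, we also have $Z=Z(V)$ for
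\[
V=(\xi_{1,0}Y_1,\dots,\xi_{s,0}Y_s,Y').
\]
Form the lifts~\eqref{eq:lift}, and group the $k_i$ new coordinates of index $i$ with the $i$-th old one. For $u_i=(u_{i,0},\dots,u_{i,k_i})\in\R^{k_i+1}$, let $S_i=\sum_{l=0}^{k_i}\xi_{i,l}u_{i,l}$. The $S_i$ are symmetric, independent of each other and independent of $Y$. Their joint law is that of the $|S_i|$ multiplied by new independent signs. Hence
\begin{equation}\label{eq:support}
h_{Z(V^k)}(u_1,\dots,u_s,u')=\E\Big|\sum_{i=1}^sS_iY_i+\ip{Y'}{u'}\Big|
=\E\big[h_Z(|S_1|,\dots,|S_s|,u')\big].
\end{equation}

\emph{Step 1: an upper bound for the first lifts.} Take $k=e_i$. Then $|S_i|\le|u_{i,0}|+|u_{i,1}|$, and $|S_j|=|u_j|$ for $j\ne i$. By~\eqref{eq:support} and the monotonicity of $h_Z$, the zonoid $Z(V^{e_i})$ is contained in $Z[B_1,\dots,B_s]$, where $B_i=[-1,1]^2$ and $B_j=[-1,1]$ for $j\ne i$. So~\eqref{eq:subst} gives $c(e_i)\le4\,\E|X_i|$.

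Given the other coordinates, $X_i$ is uniform on a symmetric interval $[-\ell,\ell]$. Thus $\E|X_i|=\E[\ell]/2$ and $\sigma_i^2=\E[\ell^2]/3$. It follows that
\begin{equation}\label{eq:first}
c(e_i)\le w_i,\qquad\text{where } w_i=\sqrt{12}\,\sigma_i.
\end{equation}

\emph{Step 2: an upper bound for the even lifts.} Let $I=\{i:a_i\ge1\}$. In~\eqref{eq:exp}, keep only the term $k=2a$ and choose $t_i=2a_i/w_i$. With~\eqref{eq:first}, this gives
\begin{equation}\label{eq:upper}
c(2a)\le\prod_{i\in I}(2a_i)!\Big(\frac{\edr\,w_i}{2a_i}\Big)^{2a_i}
\le\prod_{i\in I}\big(6\,\edr^2\sigma_i^2\big)^{a_i}.
\end{equation}
The second inequality uses $(2b)!/(2b)^{2b}\le2^{-b}$ for integers $b\ge1$. This holds because the factors $j/(2b)$, $1\le j\le 2b$, are at most $1$, and the first $b$ of them are at most $1/2$.

\emph{Step 3: a lower bound for the even lifts.} Take $k=2a$. The sharp Khintchine inequality of \citet{szarek1976} states that $\E|S_i|\ge|u_i|/\sqrt2$. For $i\notin I$ we simply have $|S_i|=|u_i|$. By Jensen's inequality, \eqref{eq:support} is at least $h_Z(\E|S_1|,\dots,\E|S_s|,u')$. Therefore $Z(V^{2a})$ contains $Z[B_1,\dots,B_s]$, where now $B_i=2^{-1/2}B_2^{2a_i+1}$ for $i\in I$ and $B_i=[-1,1]$ otherwise. By~\eqref{eq:subst} and~\eqref{eq:ball},
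\begin{equation}\label{eq:lower}
c(2a)\ge\E\Big[\prod_{i=1}^sX_i^{2a_i}\Big]\prod_{i\in I}\frac{\pi^{a_i}}{\sqrt2\;\E[G^{2a_i}]}.
\end{equation}

\emph{Step 4: conclusion.} Combine~\eqref{eq:upper} and~\eqref{eq:lower}. Since $\sqrt2\le(\sqrt2)^{a_i}$ for $i\in I$ and $6\sqrt2\,\edr^2/\pi=19.95\ldots<20$, we obtain~\eqref{eq:mixed}.

Let $\theta$ belong to the span of $e_1,\dots,e_s$. A mixed moment of $X_1,\dots,X_s$ vanishes as soon as one exponent is odd. In particular $\Var[X_\theta]=\sum_i\theta_i^2\sigma_i^2$. Using $\E[G^{2b}]=(2b)!/(2^bb!)$, we get
\[
\E[\edr^{X_\theta}]=\sum_{a\in\N^s}\E\Big[\prod_{i=1}^s\frac{(\theta_iX_i)^{2a_i}}{(2a_i)!}\Big]
\le\prod_{i=1}^s\sum_{b\ge0}\frac{(10\,\theta_i^2\sigma_i^2)^b}{b!}=\edr^{10\Var[X_\theta]}.
\]
Replacing $\theta$ by $\lambda\theta$ completes the proof.
\end{proof}

\subsection{Reflection groups}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
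The unconditional case is Proposition~\ref{prop:mixed} with $s=n$. For the general case we use two standard facts \citep[Chapters~1 and~2]{humphreys1990}. First, $H$ is an orthogonal sum $H_1\oplus\dots\oplus H_q$ and $W=W_1\times\dots\times W_q$, where $W_j$ is a reflection group acting irreducibly on $H_j$ and trivially on $H_j^\perp$. Second, the simple roots of $W_j$ form a basis of $H_j$, and the graph joining two of them when they are not orthogonal is a tree.

Let $T$ be a symmetric operator commuting with $W$. It preserves the line normal to each mirror, hence each $H_j$. Its eigenspaces in $H_j$ are invariant under $W_j$, so $T$ is a scalar on $H_j$. In particular, the covariance operator of $X$ equals a scalar $\tau_j^2$ on $H_j$.

A tree is bipartite, so for each $j$ we can select at least $\frac12\dim H_j$ pairwise orthogonal simple roots of $W_j$. Let $F$ be the span of all the selected roots, and let $P$ be the orthogonal projection onto $F$. Put $\mathcal K(\theta)=\ln\E[\edr^{X_\theta}]$. Proposition~\ref{prop:mixed}, in a suitable orthonormal basis, gives
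\begin{equation}\label{eq:onF}
\mathcal K(\zeta)\le10\Var[X_\zeta]\qquad\text{for all }\zeta\in F.
\end{equation}

Let $g$ be uniform on $W$. The symmetric operator $\E_g[gPg^{-1}]$ commutes with $W$, so it equals a scalar $\beta_j$ on $H_j$. Taking traces gives $\beta_j=\dim(F\cap H_j)/\dim H_j\ge1/2$. Given $\theta=\sum_j\theta_j$ with $\theta_j\in H_j$, put $\eta_j=\theta_j/\beta_j$ and $\eta=\sum_j\eta_j$. Then $\theta=\E_g[gPg^{-1}\eta]$. The function $\mathcal K$ is convex and invariant under $W$, and $P$ preserves each $H_j$. So~\eqref{eq:onF} yields
\[
\mathcal K(\theta)\le\E_g\big[\mathcal K(Pg^{-1}\eta)\big]
\le10\sum_j\tau_j^2\,\E_g\big[|Pg^{-1}\eta_j|^2\big]
=10\sum_j\frac{\tau_j^2|\theta_j|^2}{\beta_j}\le20\Var[X_\theta].
\]
Replacing $\theta$ by $\lambda\theta$ gives $\sigma_\opt^2(X_\theta)\le40\Var[X_\theta]$.
\end{proof}

\subsection{The role of the assumptions}

\subsubsection{Mirror symmetry is not enough}

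\begin{proposition}\label{prop:counter}
There are unconditional convex bodies $C_n$, with $(1+n^{-1/2})^{-1/2}B_2^n\subset C_n\subset B_2^n$, whose uniform distributions satisfy $\sigma_\opt^2(X_1)/\Var[X_1]\to\infty$ as $n\to\infty$.
\end{proposition}

\begin{proof}
For $n\ge2$, put $\delta=n^{-1/4}$ and $C_n=\{(x_1,x')\in B_2^n:\ \delta|x_1|+|x'|\le1\}$. The inclusions follow from the Cauchy--Schwarz inequality. The section at $x_1$ is a ball of radius $\min(\sqrt{1-x_1^2},\,1-\delta|x_1|)$, which equals $1-\delta|x_1|$ when $|x_1|\le\delta$.

Hence the density of $T_n=\delta nX_1$ is proportional to a function which equals $(1-|t|/n)^{n-1}$ for $|t|\le\sqrt n$ and is at most $\edr^{-|t|/2}$ everywhere. By dominated convergence, this density tends pointwise to $\edr^{-|t|}/2$, and $\Var[T_n]\to2$. Fatou's lemma gives $\E[\edr^{T_n}]\to\infty$, so $\sigma_\opt^2(T_n)\to\infty$.
\end{proof}

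\subsubsection{Approximate symmetry is enough for a zonoid}

\begin{proposition}\label{prop:robust}
Let $Z$ be any zonoid with nonempty interior, let $\theta$ be a unit vector, and let $R$ be the reflection in $\theta^\perp$. Put $\widetilde Z=\frac12(Z+RZ)$ and $\rho=\vol_n(\widetilde Z)/\vol_n(Z)$. Then
\[
\sigma_\opt^2(X_\theta)\le120\,\rho^3\Var[X_\theta].
\]
\end{proposition}

\begin{proof}
Let $f$ and $\tilde f$ be the marginal densities of $Z$ and $\widetilde Z$ in the direction $\theta$, with variances $\sigma^2$ and $\tilde\sigma^2$. Both are even and log-concave. Let $Z_x=\{y\in\theta^\perp:x\theta+y\in Z\}$. Since $Z=-Z$, we have $(RZ)_x=-Z_x$, and so $\widetilde Z_x\supset\frac12(Z_x-Z_x)$. The Brunn--Minkowski inequality gives $f\le\rho\tilde f$. In particular $\rho\ge1$.

An even log-concave density $f$ with variance $\sigma^2$ satisfies $1/12\le f(0)^2\sigma^2\le1/2$ \citep{hensley1980}. Applying this to both densities gives $\tilde\sigma^2\le6\rho^2\sigma^2$. The zonoid $\widetilde Z$ is invariant under $R$. By~\eqref{eq:mixed}, for all $a\ge1$,
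\[
\E[X_\theta^{2a}]\le\rho\,(20\,\tilde\sigma^2)^a\,\E[G^{2a}]\le(120\,\rho^3\sigma^2)^a\,\E[G^{2a}].
\]
It remains to sum the exponential series.
\end{proof}

\section{Applications to standard bodies}\label{sec:applications}

\subsection{Centroid bodies, projection bodies and permutohedra}

Let $1\le p\le2$, and let $Y$ be a random vector with a finite $p$-th moment that is not supported on a proper subspace. Its \emph{$L_p$-centroid body} has support function $u\mapsto(\E|\ip{Y}{u}|^p)^{1/p}$. This body is a zonoid, because $L_p$ embeds isometrically into $L_1$. The \emph{projection body} of a convex body $C$ has support function $u\mapsto\vol_{n-1}(C|u^\perp)$ on unit vectors, where $C|u^\perp$ is the orthogonal projection of $C$. It is also a zonoid \citep{bolker1969,schneider2014}. Both constructions commute with orthogonal maps, so Theorem~\ref{thm:main} gives the following result.

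\begin{corollary}\label{cor:examples}
The bound $\sigma_\opt^2(X_\theta)\le40\Var[X_\theta]$ holds in each of the following cases.
\begin{itemize}
\item[(i)] $Z$ is the $L_p$-centroid body, $1\le p\le2$, of a vector whose law is invariant under sign changes of the coordinates, and $\theta$ is arbitrary.
\item[(ii)] $Z$ is the $L_p$-centroid body, $1\le p\le2$, of an exchangeable vector, and $\sum_i\theta_i=0$.
\item[(iii)] $Z$ is the projection body of a convex body that is unconditional, or that has the symmetries of a centered regular simplex, and $\theta$ is arbitrary.
\item[(iv)] $Z$ is the permutohedron $\sum_{\alpha\in\Phi}[-\alpha,\alpha]$ of a root system $\Phi$ spanning $\R^n$, and $\theta$ is arbitrary.
\end{itemize}
\end{corollary}

In (i) and (ii), the underlying vector may have heavy tails and need not be log-concave. Taking it uniform on $\{\pm e_1,\dots,\pm e_n\}$ recovers the theorem of \citet{barthe2005} that the $\ell_q$ balls, $q\ge2$, are $\psi_2$-bodies.

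\subsection{Size and concentration}

A bound that holds in every direction has consequences for the whole vector. We use the comparison theorem of \citet{vanhandel2025}; see also \citet{song2026}. It provides a universal constant $L$ with the following property. If a random vector $Y$ satisfies $\E[\edr^{\ip Y\theta}]\le\edr^{|\theta|^2/2}$ for all $\theta$, then $\E[\varphi(Y)]\le\E[\varphi(L\Gamma)]$ for every convex $\varphi:\R^n\to\R$, where $\Gamma$ is a standard Gaussian vector.

\begin{corollary}\label{cor:size}
Let $Z\subset\R^n$ be a zonoid with nonempty interior, invariant under a finite reflection group that fixes no nonzero vector. Let $\Sigma$ be the covariance matrix of $X$. Then
\begin{itemize}
\item[(i)] $Z\subset22\sqrt n\;\Sigma^{1/2}B_2^n$, and
\item[(ii)] $\E[\varphi(X)]\le\E[\varphi(\sqrt{40}\,L\,\Sigma^{1/2}\Gamma)]$ for every convex $\varphi:\R^n\to\R$.
\end{itemize}
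\end{corollary}

\begin{proof}
Fix $\theta\neq0$ and choose $z\in Z$ with $\ip z\theta=h_Z(\theta)$. The set $\frac34z+\frac14Z$ lies in $Z$, and $\ip x\theta\ge h_Z(\theta)/2$ on it. By Chernoff's bound and Theorem~\ref{thm:main},
\[
4^{-n}\le\mathbb P\big[X_\theta\ge h_Z(\theta)/2\big]\le\exp\Big(-\frac{h_Z(\theta)^2}{320\,\ip{\Sigma\theta}{\theta}}\Big).
\]
Since $320\ln4<22^2$, this proves (i). For (ii), apply the comparison theorem to $Y=(40\Sigma)^{-1/2}X$.
\end{proof}

The order $\sqrt n$ in (i) is optimal, because $\E|\Sigma^{-1/2}X|^2=n$. For the $\ell_1$ ball, which is unconditional but is not a zonoid when $n\ge3$, the corresponding radius is of order $n$.

\appendix

\section{Technical results}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:gale}}\label{sec:proof-gale}

Let $B$ be an $r\times m$ matrix whose rows form a basis of $\ker A$. Then $B$ maps $\R^m$ onto $\R^r$, and its kernel is the row space of $A$. For $b_1,\dots,b_r\in\R^m$, let $[A;b_1,\dots,b_r]$ be the square matrix obtained by appending these vectors to $A$ as rows.

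The determinant of this matrix is an alternating $r$-linear form in $(b_1,\dots,b_r)$. It is nonzero, since $A$ has rank $n$, and it vanishes when some $b_l$ lies in $\ker B$. It therefore factors through $B$, so there is $\gamma_0>0$ such that
\begin{equation}\label{eq:factor}
\big|\det[A;b_1,\dots,b_r]\big|=\gamma_0\,|\det(Bb_1,\dots,Bb_r)|.
\end{equation}
Put $z_j=Be_j$. Suppose that $q\le r$ rows $b_1,\dots,b_q$ are appended to $A$. A maximal minor of the resulting matrix is obtained by deleting a set $J$ of $r-q$ columns. Up to sign, it equals $\det[A;b_1,\dots,b_q,(e_j)_{j\in J}]$. By~\eqref{eq:factor},
\begin{equation}\label{eq:Dk}
D(k)=\gamma_0\sum_{|J|=r-|k|}\E\big|\det\big(Bb_1,\dots,Bb_{|k|},(z_j)_{j\in J}\big)\big|,
\end{equation}
where $b_1,\dots,b_{|k|}$ are independent and $k_i$ of them have the law of $a_i$.

Let $K=\sum_j[-z_j,z_j]$ and $M_i=Z(Ba_i)$, and let $\nu_i$ be the law of $Ba_i$. The zonoid $K+\sum_it_iM_i$ corresponds to the measure $\nu=\nu_0+\sum_it_i\nu_i$, where $\nu_0=\sum_j\delta_{z_j}$. Insert this measure in~\eqref{eq:vitale} and expand. There are $r!/(k!\,(r-|k|)!)$ terms with $k_i$ factors $\nu_i$ for each $i\ge1$. In each of them, tuples with a repeated index $j$ contribute zero, and each set $J$ of $r-|k|$ distinct indices occurs in $(r-|k|)!$ orders. Comparing with~\eqref{eq:Dk}, we find
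\[
\vol_r\Big(K+\sum_{i=1}^st_iM_i\Big)=\frac{2^r}{\gamma_0}\sum_{|k|\le r}D(k)\frac{t^k}{k!}.
\]
This is~\eqref{eq:gale} with $\gamma=2^{-r}\gamma_0$.\qed

\subsection{Proof of Lemma~\ref{lem:subst}}\label{sec:proof-subst}

By convexity and symmetry, a point of $Z$ stays in $Z$ when the absolute value of any of its first $s$ coordinates is decreased. Together with the triangle inequality, this shows that $Z[B_1,\dots,B_s]$ is convex. It is clearly compact.

The maximum of $\ip{x_i}{u_i}$ under the constraint $\|x_i\|_i=r_i$ is $r_ih_{B_i}(u_i)$. The support function of $Z[B_1,\dots,B_s]$ is thus the maximum of $\sum_ir_ih_{B_i}(u_i)+\ip{x'}{u'}$ over the points $(r_1,\dots,r_s,x')\in Z$ with all $r_i\ge0$. Since $h_{B_i}\ge0$, the symmetries of $Z$ allow us to drop the sign constraints. This gives the stated support function.

Finally, the image of Lebesgue measure on $\R^{k_i+1}$ under $\|\cdot\|_i$ is $(k_i+1)\vol_{k_i+1}(B_i)\,r^{k_i}\,dr$ on $\R_+$. The integral of $\prod_ir_i^{k_i}$ over the part of $Z$ where all $r_i\ge0$ equals $2^{-s}\int_Z\prod_i|x_i|^{k_i}\,dx$. This proves~\eqref{eq:subst}.\qed

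\end{document}
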